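# The Price of an Unknown Accuracy: Optimal Error Exponents for Finding a Good Arm among Infinitely Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner draws bandit arms from an unknown reservoir, makes $T$ pulls, and returns one arm. It succeeds at level $(\eta,\varepsilon)$ if that arm is within $\varepsilon$ of the best $\eta$ fraction of the reservoir. We determine, up to universal constants, which error exponents one learner can attain at all levels simultaneously. They are $\varepsilon^2T\min\{\eta\,w(\varepsilon),\,1/\log^2(\varepsilon^2T)\}$, where $w$ is any distribution over dyadic accuracies. This closes three gaps in the literature. Failure probability $\delta$ requires a fixed budget of order $\varepsilon^{-2}\log(1/\delta)\,(1/\eta+(\log\log(1/\delta))^2)$. When only the expected number of pulls is constrained, the order is $\log(1/\delta)/(\eta\varepsilon^2)$. Finally, not knowing $\eta$ is free, whereas not knowing $\varepsilon$ costs a factor $\Theta(\log T)$ in the exponent.

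## 1 Introduction

Consider a bandit with an unlimited supply of arms. Each new arm has a reward distribution on $[0,1]$, drawn independently from an unknown *reservoir* $\nu$. A learner with budget $T$ may draw arms freely. It makes at most $T$ adaptively chosen pulls and returns one drawn arm $\hat a$. Write $\mu(a)$ for the mean reward of arm $a$, and let
$$q_\nu(\eta)=\sup\{x:\nu(\mu\ge x)\ge\eta\}$$
be the upper $\eta$-quantile of the means. We study the *error exponent* of a learner $\mathcal A$,
$$\mathcal E_{\mathcal A}(\eta,\varepsilon)=-\log\,\sup_\nu\,\mathbb P_\nu\big(\mu(\hat a)<q_\nu(\eta)-\varepsilon\big).$$

About $1/\eta$ arms must be drawn to meet a good one, and about $1/\varepsilon^2$ pulls are needed to assess an arm. This suggests an exponent of order $\eta\varepsilon^2T$, which is known to be correct up to logarithmic factors. Those factors are the subject of three open questions.

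1. *What fixed budget gives failure probability $\delta=e^{-L}$?* The non-asymptotic lower bound is $\Omega(L/(\eta\varepsilon^2))$, against an upper bound of $O((L/\eta+L^2)/\varepsilon^2)$ (Roy Chaudhuri and Kalyanakrishnan, 2017, 2019). Gong and Sellke (2023) showed that the growth is $L\log^2L$ as $L\to\infty$ with everything else fixed. This leaves the joint dependence on $(\eta,\varepsilon,\delta)$ undetermined.

2. *What expected budget suffices?* Gong and Sellke (2023) obtained $O(L\log(1/\eta)/(\eta\varepsilon^2))$, a factor $\log(1/\eta)$ above the lower bound.

3. *What is lost by not knowing $(\eta,\varepsilon)$?* Parameter-free methods lose logarithmic factors (Jamieson et al., 2016; Li et al., 2018; Zhao et al., 2023). For reservoirs with an $\eta$ fraction of optimal arms and gap $\varepsilon$, de Heide et al. (2021) attain an exponent of order $\eta\varepsilon^2T/\log T$ and rule out more than $\eta\varepsilon^2T$.

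We answer all three by characterizing the attainable functions $(\eta,\varepsilon)\mapsto\mathcal E_{\mathcal A}(\eta,\varepsilon)$.

**Notation and terminology.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, which we do not optimize. We write $\log$ for the natural logarithm and set $\varepsilon_j=2^{-j}$. An achievability result bounds an exponent from below, and a converse bounds it from above.

### 1.1 Main results and discussions

For a large universal constant $C_0\ge e^2$, let $\mathcal J_T=\{j\ge2:\varepsilon_j^2T\ge C_0\}$. This omits only accuracies at or below the resolution $T^{-1/2}$ of the entire budget. An *allocation* is a vector $w\in[0,1]^{\mathcal J_T}$ with $\sum_jw_j\le1$. Define
$$\Psi_w(\eta,j)=\varepsilon_j^2T\cdot\min\left\{\eta\,w_j,\ \frac1{\log^2(\varepsilon_j^2T)}\right\}.$$

**Theorem 1.1.** *For every budget $T$, the following hold.*

*(a) For every allocation $w$, there is a learner $\mathcal A$ with $\mathcal E_{\mathcal A}(\eta,\varepsilon_j)\gtrsim\Psi_w(\eta,j)$ for all $j\in\mathcal J_T$ and $\eta\in(0,1/4]$.*

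*(b) For every learner $\mathcal A$, there is an allocation $w$ with $\mathcal E_{\mathcal A}(\eta,\varepsilon_j)\lesssim\Psi_w(\eta,j)$ for all $j\in\mathcal J_T$ and $\eta\in(0,1/4]$. This holds even for Bernoulli rewards.*

The theorem does not require the exponent to be large. When $\Psi_w\le1$, it gives the order of the success probability.

Theorem 4.1 shows that if $T$ bounds only the expected number of pulls, the same characterization holds with the second term of the minimum deleted. Putting all the weight on one accuracy answers the first two questions.

**Corollary 1.2 (Known parameters).** *Let $\eta,\varepsilon,\delta\in(0,1/4]$ and $L=\log(1/\delta)$. The smallest fixed budget and the smallest expected budget that allow $\mathcal E_{\mathcal A}(\eta,\varepsilon)\ge L$ satisfy*
$$T^\star_{\rm fixed}\asymp\frac{L}{\varepsilon^2}\left(\frac1\eta+\log^2L\right),\qquad T^\star_{\rm expected}\asymp\frac{L}{\eta\varepsilon^2}.$$

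Spreading the weight answers the third.

**Corollary 1.3 (Unknown parameters).**

*(a) Let $\mathcal E^\star=\sup_{\mathcal A}\mathcal E_{\mathcal A}$, taken pointwise over learners with budget $T$. For large $T$, the smallest $\rho$ for which one learner has $\mathcal E_{\mathcal A}(\eta,\varepsilon_j)\ge\mathcal E^\star(\eta,\varepsilon_j)/\rho$ for all $j\in\mathcal J_T$ and $\eta\le1/4$ is $\Theta(\log T)$.*

*(b) Call a nondecreasing $G:[4,\infty)\to[1,\infty)$ attainable if, for some constant $C$ and every $T$, one learner has failure probability at most $1/4$ at all $(\eta,\varepsilon)\in(0,1/4]^2$ with $T\ge C\,G(1/\eta)/(\eta\varepsilon^2)$. Then $G$ is attainable if and only if $\sum_{k\ge1}1/G(4^k)<\infty$.*

For example, an overhead of order $\log(1/\eta)(\log\log(1/\eta))^2$ is attainable, and one of order $\log(1/\eta)$ is not.

The two terms of $\Psi_w$ describe different obstacles.

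1. *Search.* To compete at accuracy $\varepsilon_j$, a learner must pull many arms about $\varepsilon_j^{-2}$ times each. Pulls spent at a very different depth are of little use, so the accuracies compete for the budget. Different values of $\eta$ do not compete.

2. *Certification.* The learner must commit to one arm, and its leading candidates may keep deteriorating as they are sampled. Protection against this is shared by all accuracies. In particular, the allocation $w_j\asymp1/\log^2(\varepsilon_j^2T)$ is optimal at every accuracy when $\eta$ is a constant.

For achievability, we certify candidates in decreasing order of confidence, using one common reserve of pulls. A certification exhausts the reserve only on an event so rare that the later, less confident guarantees can ignore it.

For the converse, we read the allocation $w$ off the learner's behavior when all arms are identical. A symmetric perturbation of that reservoir makes the evidence from a lightly sampled arm *quadratic* in its number of pulls, which separates the accuracies.

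### 1.2 Related work

**Finding a good arm.** The quantile objective was studied by Roy Chaudhuri and Kalyanakrishnan (2017, 2019), Aziz et al. (2018) and Ren et al. (2019). The closest work is Gong and Sellke (2023). Besides the bounds quoted above, they identify the leading constant of the fixed-budget exponent in the limit $T\to\infty$. We give up that constant to obtain bounds uniform in all parameters. For one best arm among $n$ with a known gap $\Delta$, Gu et al. (2025) showed that the optimal success probability has order $(1+T\Delta^2)/n$ until it saturates. The regime $\Psi_w\le1$ of Theorem 1.1 is a counterpart for arbitrary reservoirs and unknown accuracy.

**Adaptation.** Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) give parameter-free guarantees for good arms, up to logarithmic factors. Logarithmic prices of adaptation are known for restart strategies (Luby et al., 1993) and for fixed-budget identification of a unique best arm (Carpentier and Locatelli, 2016). Part (b) of our theorem is in that spirit. For cumulative regret, adaptation to the fraction of optimal arms is impossible (de Heide et al., 2021; Ji et al., 2026), in contrast with what happens here.

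**Techniques.** Our first phase is a variant of median elimination and sequential halving (Even-Dar et al., 2006; Karnin et al., 2013). Testing an arm with doubling sample sizes against declining thresholds is due to Grossman and Moshkovitz (2020). Gong and Sellke (2023) refined that test and paired it with a preliminary quantile estimate.

Comparing with an environment of identical arms is a standard converse device (Auer et al., 2002; Gu et al., 2025). The idea of making empirical means decline slowly in the logarithm of the sample size is from Gong and Sellke (2023). Section 3.2 implements it by a change of variables that gives a non-asymptotic bound.

### 1.3 Organization

Sections 2 and 3 prove parts (a) and (b) of Theorem 1.1. Section 4 discusses the converse method, expected budgets and finite arm sets. Appendix A derives the corollaries, and Appendix B proves the expected-budget theorem.

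## 2 Achievability

It is convenient to allow constant factors in both the budget and the accuracy. Fix $U\ge1$ and weights $v_j\ge0$ with $\sum_jv_j\le1$, indexed by the integers $j\ge0$ with $4^j\le U$. Put
$$B_j=4^{-j}U,\qquad K_j=\max\{1,v_jB_j\}.$$

**Theorem 2.1.** *There are universal constants $C_1,C_2\ge1$ and $c_1>0$ such that Algorithm 1 makes at most $C_1U$ pulls and, for all $\nu$, $j$ and $\eta\in(0,1/4]$,*
$$\mathbb P_\nu\big(\mu(\hat a)<q_\nu(\eta)-C_2\varepsilon_j\big)\le e^{-c_1\Lambda},\qquad\Lambda=\min\left\{\eta K_j,\frac{B_j}{\log_2^2(2B_j)}\right\}.$$

To deduce Theorem 1.1(a), take an integer $s$ with $2^s\ge C_2$ and require $C_0\ge4^sC_1$. Set $U=T/C_1$ and $v_{j+s}=w_j$, with all other weights zero. Then apply Theorem 2.1 at index $j+s$.

Let $r_j=\lfloor\log_2K_j\rfloor$ and $R=\max_jr_j$. For $0\le r\le R$, define
$$n_r=\max_{j:\,r_j\ge r}\left\lceil4^j\,2^{(r_j-r)/2}\right\rceil.$$
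Since $\sum_j4^jK_j\le3U$, we have
$$\sum_{r=0}^R2^rn_r\le2\sum_j4^j2^{r_j}\sum_{i\ge0}2^{-i/2}\le21U.\tag{1}$$
Every empirical mean below is computed from fresh pulls.

> **Algorithm 1.**
>
> *Phase 1 (search).* Let $S_R$ consist of $8\cdot2^R$ new arms. For $r=R,\dots,1$, pull each arm of $S_r$ exactly $n_r$ times. Form $S_{r-1}$ from the empirically best quarter of $S_r$ and equally many new arms.
>
> *Phase 2 (certification).* Go through the $k\in\{1,\dots,R\}$ with $2^k(k+1)^2\le U$ in decreasing order. For each, run Certify$(S_k,k,b_k)$ with $b_k=\lfloor U/2^k\rfloor$, and call its output the *candidate with label $k$*. Abort this phase if it would exceed $4000U$ pulls. The eight arms of $S_0$ are also candidates, with label $0$.
>
> *Phase 3 (selection).* Pull each candidate with label $k$ exactly $\lceil U/(k+1)^2\rceil$ times. Its score is its empirical mean minus $\beta_k=2(k+1)\sqrt{2^k/U}$. Return a candidate with the highest score.

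Thus $|S_r|=8\cdot2^r$, and at least half of $S_r$ is new. By (1), the total number of pulls is $O(U)$. The subroutine Certify is given in Section 2.2.

We use Hoeffding's inequality throughout, together with the following union bound. If $N$ independent events each have probability at most $p\le1$, then for every real $d>0$,
$$\mathbb P(\text{at least }d\text{ of them occur})\le2^Np^d.\tag{2}$$

### 2.1 Search

**Lemma 2.2.** *Fix $j$ and integers $0\le k\le r_j$ and $1\le m\le2^{k+1}$. Condition on everything up to the formation of $S_{r_j}$, and suppose that $S_{r_j}$ has $m$ arms of mean at least $x$. With probability at least $1-e^{-6m}$, the set $S_k$ has at least $m/2$ arms of mean at least $x-C_3\varepsilon_j$, where $C_3$ is universal.*

*Proof.* Consider round $r=r_j-i>k$, and put $N=|S_r|\ge8m$. Let
$$\gamma_i=\frac{2(i+2)^{3/2}}{\sqrt{n_r}}\le2(i+2)^{3/2}2^{-i/4}\varepsilon_j,\qquad d_i=\frac m{2(i+2)^2}.$$
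An empirical mean errs by more than $\gamma_i$ in a given direction with probability at most $e^{-8(i+2)^3}$.

Suppose we are tracking $m'\le m$ arms of $S_r$, all with mean at least $y$. Call the round *bad* if either of the following happens:

- at least $d_i$ tracked arms are underestimated by more than $\gamma_i$;
- at least $N/8$ arms of $S_r$ are overestimated by more than $\gamma_i$.

By (2), this has probability at most
$$\big(2e^{-4(i+2)}\big)^m+\big(2e^{-(i+2)^3}\big)^N\le2e^{-(4i+7.3)m}.$$
These bounds sum over $i\ge0$ to at most $e^{-6m}$.

If the round is not bad, at least $m'-d_i$ survivors have mean at least $y-2\gamma_i$. Indeed, more than $m'-d_i$ tracked arms have empirical mean at least $y-\gamma_i$. If they all survive, the claim holds. Otherwise all $N/4$ survivors have empirical mean at least $y-\gamma_i$, and more than $N/8\ge m'$ of them have true mean at least $y-2\gamma_i$.

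Track at most $m$ of these survivors in the next round. The lemma follows because $\sum_id_i\le m/2$ and $\sum_i\gamma_i\lesssim\varepsilon_j$. ∎

### 2.2 Certification

> **Algorithm 2: Certify$(S,k,b)$.** Here $k\ge1$, $|S|=8\cdot2^k$, and $b\ge(k+1)^2$ is an integer. Put $\gamma=4/\sqrt b$ and $\alpha=(k+1)\gamma$. Let $\ell^\star$ be the least integer $\ell\ge0$ with $2^\ell\ge2^k/(k+1)^2$.
>
> 1. Pull each arm of $S$ exactly $\lceil b/(k+1)^2\rceil$ times. Let $\tau$ be the $2^{k-1}$-th largest empirical mean.
> 2. Perform up to $128\cdot2^k$ independent trials. A trial picks a uniform arm of $S$ and goes through the levels $\ell=0,\dots,\ell^\star$. At level $\ell$ it pulls the arm $2^\ell b$ times, and ends in rejection if the empirical mean is below $t_\ell=\tau-\alpha-(2\ell+1)\gamma$.
> 3. As soon as an arm passes every level of a trial, return it. If all trials reject, return any arm of $S$.

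**Lemma 2.3.** *Let $z$ be the $2^k$-th largest mean in $S$, and let $W$ be the number of pulls spent in rejected trials.*

*(a) With probability at least $1-3e^{-2\cdot2^k}$, the output has mean at least $z-20(k+1)/\sqrt b$.*

*(b) The total number of pulls is at most $22\cdot2^kb/(k+1)^2+W$.*

*(c) For all $x\ge0$, $\mathbb P(W>200b(x+5))\le e^{-x}+e^{-2\cdot2^k}$. Moreover, $\mathbb EW\lesssim b$.*

*Proof.* Let $\mathcal G$ be the event that fewer than $2^k/4$ estimates in Step 1 err by more than $\alpha$. By (2),
$$\mathbb P(\mathcal G^c)\le2^{8\cdot2^k}(2e^{-32})^{2^k/4}\le e^{-2\cdot2^k}.$$
On $\mathcal G$, more than half of the best $2^k$ arms have empirical mean at least $z-\alpha$, so $\tau\ge z-\alpha$. Also, more than $2^k/4$ of the $2^{k-1}$ empirically best arms have mean at least $\tau-\alpha$. These form at least a $1/32$ fraction of $S$.

At level $\ell$, an error of $\gamma$ in a given direction has probability at most $e^{-32\cdot2^\ell}$. An arm of mean at least $\tau-\alpha$ therefore passes all levels with probability at least $1/2$. Given any outcome of Step 1 in $\mathcal G$, each trial accepts with probability at least $1/64$.

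**Accuracy.** On $\mathcal G$, all trials reject with probability at most $e^{-2\cdot2^k}$. Since $\ell^\star\le k$, we also have $t_{\ell^\star}\ge z-4\alpha$. An arm of mean below $z-5\alpha$ thus passes the last level with probability at most
$$\exp(-2\cdot2^{\ell^\star}b\alpha^2)\le e^{-32\cdot2^k}.$$
Over all trials, this happens with probability at most $128\cdot2^ke^{-32\cdot2^k}\le e^{-2\cdot2^k}$. This proves (a).

**Number of pulls.** Step 1 uses at most $16\cdot2^kb/(k+1)^2$ pulls. Since $2^k/(k+1)^2\ge4/9$, we have $2^{\ell^\star}\le3\cdot2^k/(k+1)^2$. An accepted trial therefore uses at most $6\cdot2^kb/(k+1)^2$ pulls. This proves (b).

**Rejected trials.** Any arm is rejected at a given level $\ell\ge1$ with probability at most $e^{-16\cdot2^\ell}$. To see this, compare its mean with $(t_{\ell-1}+t_\ell)/2$. If the mean is smaller, passing level $\ell-1$ requires an error of $\gamma$. Otherwise, failing level $\ell$ does.

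Let $X$ be the number of pulls in one trial. Given any outcome of Step 1 in $\mathcal G$,
$$\mathbb E\big[e^{X/(200b)}\mathbf 1\{\text{reject}\}\big]\le\frac{63}{64}e^{1/200}+\sum_{\ell\ge1}e^{2^\ell/100-16\cdot2^\ell}\le0.99.$$
Summing over the number of rejected trials gives $\mathbb E[e^{W/(200b)}\mid\mathcal G]\le100<e^5$. Markov's inequality yields the tail bound, and also $\mathbb E[W\mathbf 1_{\mathcal G}]\lesssim b$. Finally, $W\le256\cdot4^kb$ always, so $\mathbb E[W\mathbf 1_{\mathcal G^c}]\lesssim b$. ∎

The next lemma shows that all confidence levels can share one reserve of pulls.

**Lemma 2.4.** *For each $k$ scheduled in Phase 2, the call with label $k$ is completed with probability at least $1-3e^{-2\cdot2^k}$.*

*Proof.* Consider the phase without the abort rule. Only calls with labels $k+i$, $i\ge0$, matter. Apply Lemma 2.3(c) to call $k+i$ with $x=2(i+1)2^k$. Since $2^i\ge i+1$, the total failure probability is at most
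$$2\sum_{i\ge0}e^{-2(i+1)2^k}\le3e^{-2\cdot2^k}.$$
Outside this event, the rejected trials of these calls use at most
$$\sum_{i\ge0}200\,\frac U{2^{k+i}}\big(2(i+1)2^k+5\big)\le200U\sum_{i\ge0}(2i+7)2^{-i}=3600U$$
pulls. By Lemma 2.3(b), their other pulls number at most $22U\sum_{k'\ge1}(k'+1)^{-2}\le15U$. The total is below $4000U$. ∎

### 2.3 Selection

**Lemma 2.5.** *Condition on Phases 1 and 2, and let $a$ be a candidate with label $k$. With probability at least $1-e^{-2\cdot2^k}$, we have $\mu(\hat a)\ge\mu(a)-3\beta_k$.*

*Proof.* Consider the event that each candidate with label at most $k$ is estimated within $\beta_k$, and each candidate with label $k'>k$ is estimated within $\beta_{k'}$. There are at most $k+8$ candidates of the first kind, and each has at least $U/(k+1)^2$ pulls. The event therefore fails with probability at most
$$2(k+8)e^{-8\cdot2^k}+\sum_{k'>k}2e^{-8\cdot2^{k'}}\le e^{-2\cdot2^k}.$$
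When it holds, every candidate's mean is at least its score minus $\beta_k$, and the score of $a$ is at least $\mu(a)-2\beta_k$. ∎

### 2.4 Proof of Theorem 2.1

Fix $\nu,j,\eta$, and call an arm *good* if its mean is at least $q_\nu(\eta)$. The set $S_{r_j}$ has at least $4\cdot2^{r_j}\ge2K_j$ new arms. Each is independently good with probability at least $\eta$.

**Large exponents.** Suppose $\Lambda\ge16$, and choose $k\ge2$ with $\Lambda/8<2^k\le\Lambda/4$. Then $k\le r_j$ and $k+1\le\log_2(2B_j)$. Hence $2^k(k+1)^2\le B_j\le U$. Label $k$ is therefore scheduled, and
$$(k+1)\sqrt{2^k/U}\le\varepsilon_j.\tag{3}$$

The number of good new arms in $S_{r_j}$ is binomial with mean at least $8\cdot2^k$. By the Chernoff bound, it is at least $m=2^{k+1}$ except with probability $e^{-2\cdot2^k}$.

Lemma 2.2 then provides $2^k$ arms in $S_k$ with mean at least $q_\nu(\eta)-C_3\varepsilon_j$. Lemmas 2.3(a) and 2.4 provide a candidate with label $k$. By (3) and $b_k\ge U/2^{k+1}$, it loses at most a further $20\sqrt2\,\varepsilon_j$. By Lemma 2.5 and (3), selection loses at most $6\varepsilon_j$.

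The failure probabilities add to at most $9e^{-2\cdot2^k}\le e^{-2^k}\le e^{-\Lambda/8}$.

**Small exponents.** Suppose $\Lambda<16$. The set $S_{r_j}$ contains a good arm with probability at least $1-e^{-2\Lambda}\gtrsim\Lambda$. Apply Lemma 2.2 with $m=1$ and $k=0$, and then Lemma 2.5 with $k=0$. Since $\beta_0\le2\varepsilon_j$,
$$\mathbb P\big(\mu(\hat a)\ge q_\nu(\eta)-(C_3+6)\varepsilon_j\big)\ge(1-e^{-2\Lambda})(1-e^{-6})(1-e^{-2})\ge c\Lambda$$
for a universal $c>0$. The failure probability is at most $e^{-c\Lambda}$. ∎

## 3 Converse

We use Gaussian observations as an analytical device. An arm with parameter $\theta$ produces $x\sim N(\theta,1)$, and the learner receives the reward $\mathbf 1\{x>0\}$. This is a Bernoulli arm with mean $\Phi(\theta)$, where $\Phi$ is the standard normal distribution function. A distribution of $\theta$ thus defines a Bernoulli reservoir, and the learner's actions are functions of the Gaussian observations and its random seed.

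For $j\ge2$, put $g=g_j=4\varepsilon_j\le1$. Concavity of $\Phi$ on $[0,1]$ gives
$$\Phi(g)-\tfrac12=\tfrac12-\Phi(-g)\ge0.34\,g>\varepsilon_j.\tag{4}$$
Let $N_i$ be the total number of pulls of arm $i$.

### 3.1 Converse for search

Let $\mathbb E_0$ denote expectation when every arm has $\theta=0$. Define
$$V_j=\mathbb E_0\sum_i\min\{1,g_j^2N_i\}^2.$$
This is a smoothed count of the arms pulled at least $g_j^{-2}$ times.

**Theorem 3.1.** *Suppose $\mathbb E_0\sum_iN_i\le T$. Then $\sum_{j\ge2}4^jV_j\le43T$, and for all $j\ge2$ and $\eta\in(0,1/4]$,*
$$\mathcal E_{\mathcal A}(\eta,\varepsilon_j)\le3\eta+111\,\eta V_j.$$

*Proof.* For any $N\ge0$, splitting the sum at $4^l=N$ gives $\sum_{l\ge0}\min\{4^l,N^24^{-l}\}\le8N/3$. Since $4^j=16g_j^{-2}$, the first claim follows.

For the second, let $\theta$ equal $g$, $-g$ and $0$ with probabilities $\eta$, $\eta$ and $1-2\eta$. By (4), returning an arm with $\theta=0$ is a failure.

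Let $Y_{i,n}$ be the sum of the first $n$ observations of arm $i$. Integrating out $\theta_i$, that arm contributes the likelihood ratio
$$Z_i=1-2\eta+2\eta\cosh(gY_{i,N_i})\,e^{-g^2N_i/2}$$
relative to $\theta_i=0$. For the returned arm we keep only the term corresponding to $\theta=0$. This gives
$$\mathbb P(\theta_{\hat a}=0)=(1-2\eta)\,\mathbb E_0\prod_{i\ne\hat a}Z_i.\tag{5}$$

**A pointwise bound.** Note that $g^{-2}$ is an integer. Put
$$t_i=\min\{N_i,g^{-2}\},\qquad u_i=gY_{i,t_i},\qquad s_i=g^2t_i,$$
$$F_i=\eta\big[s_i-u_i^2+3(u_i^4+s_i^2)\big].$$
Since $3u^4-u^2\ge-1/12$, we always have $F_i\ge-\eta/12$. We claim that
$$-\log Z_i\le F_i.\tag{6}$$

If $N_i>g^{-2}$, then $s_i=1$ and $F_i\ge3\eta\ge-\log(1-2\eta)\ge-\log Z_i$.

Otherwise $t_i=N_i$, and we drop the index $i$. From $\cosh(u)e^{-s/2}\ge(1+u^2/2)(1-s/2)$, we get
$$Z\ge1+x,\qquad x=\eta\big(u^2(1-s/2)-s\big).$$
Here $x\ge-1/4$ and $x^2\le\eta^2(u^4+s^2)$. Therefore
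$$-\log Z\le-x+x^2\le\eta(s-u^2)+\tfrac12\eta u^2s+\eta^2(u^4+s^2)\le F,$$
which proves (6).

**Taking expectations.** Consider the filtration that initially reveals the seed and all observations of the other arms, and then reveals those of arm $i$ one at a time. In it, $t_i$ is a bounded stopping time. Under $\mathbb E_0$, both
$$Y_{i,n}^2-n\qquad\text{and}\qquad Y_{i,n}^4-6nY_{i,n}^2+3n^2$$
are martingales. The first gives $\mathbb E_0u_i^2=\mathbb E_0s_i$. The second gives
$$\mathbb E_0u_i^4\le6\,\mathbb E_0s_iu_i^2\le6\big(\mathbb E_0s_i^2\big)^{1/2}\big(\mathbb E_0u_i^4\big)^{1/2},$$
so $\mathbb E_0u_i^4\le36\,\mathbb E_0s_i^2$. Hence $\mathbb E_0F_i\le111\eta\,\mathbb E_0s_i^2$.

These bounds also show that $\sum_i\mathbb E_0|F_i|<\infty$, because $s_i\le1$ and $\sum_i\mathbb E_0s_i\le g^2T$. By (5), (6) and Jensen's inequality,
$$-\log\mathbb P(\theta_{\hat a}=0)\le-\log(1-2\eta)+\frac\eta{12}+\sum_i\mathbb E_0F_i\le3\eta+111\eta V_j.\qquad∎$$

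### 3.2 Converse for certification

**Theorem 3.2.** *Suppose the learner always makes at most $T$ pulls. If $j\ge2$, $\varepsilon_j^2T\ge e^2$ and $\eta\le1/4$, then*
$$\mathcal E_{\mathcal A}(\eta,\varepsilon_j)\lesssim\frac{\varepsilon_j^2T}{\log^2(\varepsilon_j^2T)}.$$

*Proof.* We may assume that the learner makes exactly $T$ pulls and uses $T+1$ arms drawn in advance. Fix its random seed, since the bound below is uniform in the seed. Let $\theta$ have density
$$f(\theta)=g^{-1}e^{(\theta-g)/g}\,\mathbf 1\{\theta\le g\}.$$
Then $\mathbb P(\theta\ge0)=1-1/e$, so $q_\nu(\eta)\ge1/2$. By (4), the event $\theta_{\hat a}\le-g$ is a failure.

**An environment with declining arms.** Put $B=g^2T$ and $\kappa=4g/\log B$. Define $h(0)=0$ and
$$h(s)=\max\{0,\ 2g-\kappa\log(T/s)\},\qquad1\le s\le T.$$
Under an auxiliary law $\mathbb Q$, the $\theta_i$ are independent with density $f$, and the $s$-th observation of arm $i$ is
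$$x_{i,s}=\theta_i-h(s)+z_{i,s},$$
with independent standard normal $z_{i,s}$.

Define shifts $\xi_i=h(N_i)$ for $i\ne\hat a$, and $\xi_{\hat a}=h(T)=2g$. They are functions of the observations alone. Since $h(N_i)>0$ requires $N_i>T/\sqrt B$, at most $\sqrt B+1$ shifts are nonzero.

**Change of variables.** Let $\varphi$ be the standard normal density. Integrating over the observed sequence $x\in\mathbb R^T$, we have
$$\mathbb P(\theta_{\hat a}\le-g)=\iint\mathbf 1\{\theta'_{\hat a}\le-g\}\prod_i\Big[f(\theta_i')\prod_{s\le N_i}\varphi(x_{i,s}-\theta_i')\Big]\,d\theta'\,dx.$$
For fixed $x$, substitute $\theta_i'=\theta_i-\xi_i$ and restrict the integral to $\theta_i\le g$ for all $i$. On this region the indicator equals one, and $f(\theta_i-\xi_i)=e^{-\xi_i/g}f(\theta_i)$. Dividing by the joint density of $(\theta,x)$ under $\mathbb Q$ gives
$$\mathbb P(\theta_{\hat a}\le-g)\ge\mathbb E_{\mathbb Q}e^{-D}\ge e^{-\mathbb E_{\mathbb Q}D},$$
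where, with $\zeta_i=\sum_{s\le N_i}z_{i,s}$,
$$D=\sum_i\frac{\xi_i}g+\frac12\sum_i\sum_{s\le N_i}\big(\xi_i-h(s)\big)^2+\sum_i\xi_i\zeta_i-\sum_i\sum_{s\le N_i}h(s)z_{i,s}.$$

**Bounding the four terms.** The first term is at most $2(\sqrt B+1)$.

For the second, every $1\le n\le T$ satisfies
$$\sum_{s\le n}\big(h(n)-h(s)\big)^2\le\kappa^2\sum_{s\le n}\log^2(n/s)\le\kappa^2n\int_0^1\log^2u\,du=2\kappa^2n.$$
Use this with $n=N_i$ for $i\ne\hat a$, and with $n=T$ for $\hat a$. The second term is then at most $2\kappa^2T=32B/\log^2B$.

Each pull increases $\sum_i\zeta_i^2$ by one in conditional expectation, so $\mathbb E_{\mathbb Q}\sum_i\zeta_i^2=T$. By Cauchy–Schwarz, the third term has expectation at most $2g\sqrt{(\sqrt B+1)T}$.

The fourth term is a sum of $T$ martingale differences and has mean zero. Altogether,
$$\mathbb E_{\mathbb Q}D\le2(\sqrt B+1)+\frac{32B}{\log^2B}+2\sqrt{(\sqrt B+1)B}\lesssim\frac B{\log^2B}.$$
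Since $B=16\varepsilon_j^2T$, the theorem follows. ∎

### 3.3 Proof of Theorem 1.1(b)

For $j\in\mathcal J_T$, set
$$w_j=\frac{4^j(1+V_j)}{45T}.$$
We have $\sum_{j\in\mathcal J_T}4^j\le4T/3$, so Theorem 3.1 shows that $w$ is an allocation. The same theorem gives
$$\mathcal E_{\mathcal A}(\eta,\varepsilon_j)\le111\eta(1+V_j)\lesssim\eta w_j\varepsilon_j^2T.$$
Theorem 3.2 supplies the other term of the minimum. ∎

## 4 Discussions

### 4.1 Why the usual divergence bound misses the trade-off

A standard converse conditions on the arm parameters and applies the chain rule for the Kullback–Leibler divergence. For the reservoir of Section 3.1, this gives $\eta g^2T$ however the pulls are distributed. It therefore cannot show that serving one accuracy harms another.

Integrating out the parameters first lets the atoms at $\pm g$ cancel to first order. An arm pulled $N\ll g^{-2}$ times is then charged $\eta(g^2N)^2$ in place of $\eta g^2N$, and no arm is charged more than $O(\eta)$. Both savings are needed for the charges to be summable over accuracies.

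That reservoir has an $\eta$ fraction of optimal arms and a gap of order $\varepsilon_j$. The proof of Corollary 1.3(a) thus shows that the factor $\log T$ in the exponent of de Heide et al. (2021) is necessary for learners that do not know the gap.

### 4.2 Fixed budget versus expected budget

Say that a learner has *expected budget $T$* if its expected number of pulls is at most $T$ under every reservoir.

**Theorem 4.1.** *For learners with expected budget $T$, both parts of Theorem 1.1 hold with $\Psi_w(\eta,j)$ replaced by $\eta w_j\varepsilon_j^2T$.*

Random stopping removes the certification obstacle, because a learner can continue on the rare occasions when its candidates deteriorate. The competition between accuracies remains.

### 4.3 Finitely many arms

Sampling with replacement turns $n$ fixed arms into a reservoir whose upper $(m/n)$-quantile is the $m$-th largest mean. All our achievability results therefore apply with $\eta=m/n\le1/4$. For example, $O\big(\frac n{m\varepsilon^2}\log\frac1\delta\big)$ expected pulls suffice to come within $\varepsilon$ of the $m$-th best arm.

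Our converses concern the worst case over reservoirs. They are not claimed for a fixed $n$ or for each individual reservoir. For $m=1$, median elimination shows that the iterated-logarithm term is absent.

## Appendix A. Proofs of the Corollaries

We use the fact that $\mathcal E_{\mathcal A}(\eta,\varepsilon)$ is nondecreasing in $\varepsilon$. Also, since $3\eta\le3/4<\log4$, Theorem 3.1 gives a universal $c>0$ such that
$$\mathcal E_{\mathcal A}(\eta,\varepsilon_j)\ge L\ge\log4\quad\Longrightarrow\quad V_j\ge cL/\eta.\tag{7}$$

### A.1 Proof of Corollary 1.2

**Achievability.** Choose $j$ with $\varepsilon/2<\varepsilon_j\le\varepsilon$ and set $w_j=1$. Suppose $\varepsilon_j^2T\ge CL(1/\eta+\log^2L)$ for a large constant $C$. Then $j\in\mathcal J_T$, and Theorem 1.1(a) gives exponent at least $L$. For expected budgets, Theorem 4.1 needs only $\varepsilon_j^2T\ge CL/\eta$.

**Converse.** Choose $j\ge2$ with $\varepsilon\le\varepsilon_j<2\varepsilon$. By (7) and $4^jV_j\le43T$, both kinds of budget satisfy $\varepsilon_j^2T\gtrsim L/\eta$. This settles the expected budget, and also the fixed budget when $L$ is bounded by a constant.

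For larger $L$, the same inequality gives $\varepsilon_j^2T\ge e^2$ and $\log(\varepsilon_j^2T)\gtrsim\log L$. Theorem 3.2 then yields $\varepsilon_j^2T\gtrsim L\log^2L$. ∎

### A.2 Proof of Corollary 1.3

**Part (a).** By Theorem 1.1,
$$\mathcal E^\star(\eta,\varepsilon_j)\asymp\varepsilon_j^2T\min\{\eta,1/\log^2(\varepsilon_j^2T)\}.$$
The uniform allocation attains $\rho\lesssim|\mathcal J_T|\lesssim\log T$.

Conversely, take any learner and its allocation from Section 3.3. There are $\Theta(\log T)$ indices in $\mathcal J_T$ with $\varepsilon_j\ge T^{-1/4}$, so one of them has $w_j\lesssim1/\log T$. At this index, $\mathcal E_{\mathcal A}(\eta,\varepsilon_j)\lesssim\eta\varepsilon_j^2T/\log T$ for every $\eta\le1/4$. At $\eta=1/\log^2T$, we have $\mathcal E^\star\asymp\eta\varepsilon_j^2T$. Hence $\rho\gtrsim\log T$.

**Part (b).** Write $G_k=G(4^k)$. Given a constant $A>0$ and a budget $T$, let $j_k$ be the largest integer $j$ with $4^{-j}T\ge A4^kG_k$. These integers are distinct, because $4^kG_k$ grows by a factor of at least four at each step.

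Suppose $G$ is attainable with constant $C$, and take $A=C$. Fix $K$, and let $T$ be large enough that $j_K\ge2$. For $k\le K$, applying (7) at $(4^{-k},\varepsilon_{j_k})$ gives $V_{j_k}\ge c4^k$. Maximality of $j_k$ gives $4^{j_k}>T/(4C4^kG_k)$. Therefore
$$43T\ge\sum_{k\le K}4^{j_k}V_{j_k}\ge\frac{cT}{4C}\sum_{k\le K}\frac1{G_k}.$$
Since $K$ is arbitrary, the series converges.

Now suppose $\sigma=\sum_k1/G_k<\infty$, and take $A\ge C_0$. Set $w_{j_k}=1/(\sigma G_k)$ whenever $j_k\ge2$, and set all other weights to zero.

Let $T\ge4A\,G(1/\eta)/(\eta\varepsilon^2)$, and choose $k$ with $4^k\le1/\eta<4^{k+1}$. Then $\varepsilon_{j_k}\le\varepsilon$ and $j_k\in\mathcal J_T$. Moreover,
$$\Psi_w(\eta,j_k)\ge\min\left\{\frac A{4\sigma},\frac A{\log^2A}\right\}.$$
For $A$ sufficiently large, Theorem 1.1(a) makes the failure probability at most $1/4$. ∎

## Appendix B. Proof of Theorem 4.1

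**Converse.** Theorem 3.1 assumes only a bound on the expected number of pulls. The allocation in Section 3.3 therefore gives the claim.

**Achievability.** It suffices to prove Theorem 2.1 with $O(U)$ expected pulls and $\Lambda=\eta K_j$. Keep Phase 1 unchanged.

In Phase 2, run Certify$(S_k,k,b_k)$ for every $1\le k\le R$, with $b_k=(k+1)^2n_k$ and no abort rule. By Lemma 2.3, call $k$ has accuracy $20/\sqrt{n_k}$ and expected cost $O(2^kn_k)$. By (1), the expected total is $O(U)$. As before, the arms of $S_0$ are candidates with label $0$.

For Phase 3, put
$$M_k=2^kn_k,\qquad M=\max_kM_k\le21U,\qquad\beta_k=2/\sqrt{n_k}.$$
Associate with each candidate $a$ of label $k$ two independent empirical means: $\hat\mu(a)$ from $M_k$ pulls and $\tilde\mu(a)$ from $M$ pulls. Its *preliminary score* is $p(a)=\hat\mu(a)-2\beta_k$, and its *final score* is $\min\{p(a),\tilde\mu(a)\}$. We return a candidate with the highest final score.

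**Number of pulls.** Compute all preliminary scores, at cost $O(U)$. Then compute the values $\tilde\mu(a)$ in decreasing order of $p(a)$, and stop at the first candidate with $\tilde\mu(a)\ge p(a)$. No later candidate can have a higher final score than that one.

A candidate with label $k$ has $\tilde\mu(a)<p(a)$ with probability at most $2e^{-8\cdot2^k}$. The expected number of values $\tilde\mu$ that we compute is therefore $O(1)$, and their expected cost is $O(U)$.

**Accuracy.** Fix a candidate $a$ with label $k$. Except with probability $(2k+19)e^{-8\cdot2^k}\le e^{-2\cdot2^k}$, all of the following hold:

- $\hat\mu(a)$ is within $\beta_k$ of $\mu(a)$;
- for every candidate with label at most $k$, the estimate $\tilde\mu$ is within $\beta_k$ of its mean;
- for every candidate with label $k'>k$, the estimate $\hat\mu$ is within $\beta_{k'}$ of its mean.

Then every candidate's mean is at least its final score minus $\beta_k$, and the final score of $a$ is at least $\mu(a)-3\beta_k$. Hence $\mu(\hat a)\ge\mu(a)-4\beta_k$.

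For $k\le r_j$ we have $n_k\ge4^j$, so certification and selection each lose $O(\varepsilon_j)$. This replaces (3) and Lemma 2.5, and Lemma 2.4 is no longer needed. Both cases of Section 2.4 now apply with $\Lambda=\eta K_j$. ∎
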